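# Moving Target Monte Carlo at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving Target Monte Carlo (MTMC) samples from an expensive unnormalised density $p$ by running Metropolis–Hastings on a changing approximation, and evaluates $p$ only at accepted points. It has been open how fast it can converge and which approximation to use. For positive densities and test functions of Hölder smoothness $s$ on $[0,1]^d$, we construct an approximation method whose plain sample averages have error $N^{-\min(1,\,1/2+s/d)}$, up to logarithms. The star discrepancy has the same rate, and the method does not know $s$. For $s\le d/2$, no algorithm with $N$ evaluations has a better exponent. We also find the rate of the nearest neighbour approximation: for $s\le1$ it is $N^{-\min(1/2,\,2s/d)}$, up to logarithms.

## 1 Introduction

Suppose that we want expectations under a density $p$, known up to a constant, and that each evaluation of $p$ is costly. Metropolis–Hastings (MH) evaluates $p$ at every candidate and has error of order $N^{-1/2}$ after $N$ steps. Ying, Mao and Mosegaard [1] proposed Moving Target Monte Carlo. There an approximation $a_n$ decides whether to accept, and $p$ is evaluated only after acceptance. They studied convergence assuming $a_n\to p$. For a frozen approximation, they bounded the error by a random error plus a model error. They then asked which approximation method gives fast convergence.

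Other samplers based on approximations aim to retain the Monte Carlo rate. Delayed acceptance [2] corrects the approximation with a second test. Local approximation MCMC [3, 4] refines it at separately chosen points and has mean square error $O(N^{-1}\log^3N)$ after $N$ steps.

We show that MTMC can be polynomially faster than MH in every dimension. We leave the algorithm, its proposal and its unweighted averages unchanged, and choose only $a_n$. With our *balanced approximation*, the model error is multiplied by the Monte Carlo error instead of being added to it. For smoothness $s$, the worst-case errors are as follows, up to logarithms.

| Method | $p$ is evaluated at | Error |
|---|---|---|
| MH | all candidates | $N^{-1/2}$ |
| MTMC, nearest neighbour ($s\le1$) | accepted points | $N^{-\min(1/2,\,2s/d)}$ |
| MTMC, balanced | accepted points | $N^{-\min(1,\,1/2+s/d)}$ |
| Any algorithm | any $N$ points | at least $N^{-1/2-s/d}$ |

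The exponent $1/2+s/d$ is Bakhvalov's [5], for weighted quadrature with freely chosen nodes. The samplers closest to ours use their history to avoid oversampling. Those of [6, 7, 8] reduce the asymptotic variance at the rate $N^{-1/2}$, and [9] reaches almost $N^{-1}$ on a finite state space. All have access to the exact target or its kernel when deciding a move.

Our linear feedback takes its idea from online thinning and vector balancing [10, 11, 12]. The use of holding times as importance weights appears in [13], and the Poisson equation is a standard tool for adaptive MCMC [14]. The additional difficulty in MTMC is that the target is unknown at the candidate. We cancel the resulting bias after acceptance, through arbitrarily small changes of $a_n$.

Section 2 recalls MTMC. Section 3 describes the balanced approximation and gives an explicit example. Section 4 proves the main error bound. Section 5 derives the optimal rate and then treats the nearest neighbour approximation.

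## 2 Moving Target Monte Carlo (MTMC)

### 2.1 Target and Proposal

Let $\mathcal H=[0,1]^d$. The target $p$ and the proposal density $q$ are continuous, with
$$0<p_-\le p\le p_+,\qquad 0<q_-\le q\le q_+,\qquad \int q(x,y)\,dy\le1 .$$
Any missing proposal mass corresponds to candidates outside $\mathcal H$, which are rejected. Gaussian random walks are therefore included. Put $Z=\int p$ and $\pi=p/Z$.

*Notation.* Integrals are over $\mathcal H$, and $\pi f=\int\pi(x)f(x)\,dx$. We write $\|\cdot\|_\infty$ for the supremum norm, $\|\cdot\|_2$ for the Lebesgue $L^2$ norm, and $\|Y\|_{\rm rms}=(\mathbf EY^2)^{1/2}$. The norm $\|f\|_{C^s}$ is the maximum of the suprema of the derivatives of order at most $m=\lceil s\rceil-1$ and the $(s-m)$-Hölder constants of those of order $m$. For a fixed $B\ge2$, let
$$\mathcal P_s=\{p:\ \|p\|_{C^s}\le B,\ p\ge1/B\}.$$

### 2.2 The Chain

For a positive function $a$, define
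$$k^a(x,y)=\min\{q(x,y),\ q(y,x)a(y)/a(x)\}. \tag{2.1}$$
MTMC starts at a fixed point $X_0$. At step $n$ it proposes $y\sim q(X_n,\cdot)$ and accepts with probability $k^{a_n}(X_n,y)/q(X_n,y)$. If it accepts, it evaluates $p(y)$.

**Definition 2.1.** An *approximation method* computes the positive function $a_n$ from $(X_i,p(X_i))_{i\le n}$, with $a_n(X_i)=p(X_i)$ for $i\le n$. It is *admissible* for $p$ if $\|a_n-p\|_\infty\to0$ almost surely.

An admissible method meets all three requirements of [1, Section 3.1]. The estimator
$$\pi_Nf=\frac1N\sum_{n<N}f(X_n)$$
costs at most $N$ evaluations.

Let $\mathbf E_n$ denote expectation given $\mathcal F_n=\sigma(X_0,\dots,X_n)$. In terms of the *move density* $k_n=k^{a_n}(X_n,\cdot)$,
$$\mathbf E_ng(X_{n+1})=g(X_n)+\int k_n(y)\big(g(y)-g(X_n)\big)\,dy. \tag{2.2}$$
The algorithm knows $k_n$ exactly. It therefore knows $W_n=\mathbf 1\{X_n\ne X_{n-1}\}/k_{n-1}(X_n)$, and
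$$\mathbf E_{n-1}[W_n\phi(X_n)]=\int\phi \tag{2.3}$$
for every bounded $\mathcal F_{n-1}$-measurable function $\phi$.

We need the following standard fact.

**Lemma 2.2 (Poisson equation).** *Let the Markov kernel $P$ have move density $k\ge\beta>0$. Suppose that $\mu(x)k(x,y)$ is symmetric, where $\mu$ is a probability density with $0<\mu_-\le\mu\le\mu_+$. Then $Gf=\sum_{i\ge0}P^i(f-\mu f)$ satisfies*
$$(I-P)Gf=f-\mu f,\qquad \|Gf\|_\infty\le C\|f\|_\infty,\qquad \|Gf\|_2\le C\|f\|_2,$$
*where $C$ depends only on $\beta$ and $\mu_\pm$.*

*Proof.* With $\beta'=\beta/(2\mu_+)$, write $P(x,\cdot)=\beta'\mu+(1-\beta')R(x,\cdot)$. The Markov kernel $R$ preserves $\mu$, so it is a contraction in the supremum norm and in $L^2(\mu)$. On functions of $\mu$-mean zero, $P^i=(1-\beta')^iR^i$. ∎

## 3 The Balanced Approximation

Until the end of Section 4, except in Section 3.2, the positive constants $c,C$ depend only on $p_\pm$ and $q_\pm$.

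### 3.1 Description of the Method

For $n=0,1$, let $a_n$ equal $p(X_n)$ at all unvisited points. Afterwards the method works in blocks $M\le n<2M$, where $M=2^j$ and $j\ge1$. Block $j$ has two inputs:

1. A *pilot* $b=b_j$, which is any estimate of $p$ computed at time $M$ with $p_-/2\le b\le2p_+$.
2. A deterministic measurable *feature map* $\Phi=\Phi_j$ from $\mathcal H$ to a Euclidean space, with $|\Phi|\le1$ and $\int\Phi=0$.

Put $e=p-b$, $\hat\pi=b/\int b$ and $\Sigma=\int\Phi\Phi^{\mathsf T}$. The parameters are
$$\rho=\frac1{\lfloor j^{1/(6d+6)}\rfloor},\qquad \epsilon=j^{-4},\qquad \gamma=q_-\frac{\inf b}{\sup b},\qquad \tau=\frac{\rho\gamma^2}{16}. \tag{3.1}$$
The normalising constant is estimated by
$$\hat Z=\max\Big\{\frac12\int b,\ \frac1M\sum_{i=1}^MW_ip(X_i)\Big\}.$$

Let $\chi(x,y)=\mathbf 1\{|x-y|_\infty\le\rho\}$ and define
$$k(x,y)=k^b(x,y)\Big(1-\frac\rho4\chi(x,y)\Big),\qquad Lg(x)=\int\chi(x,y)\big(g(x)-g(y)\big)\,dy. \tag{3.2}$$
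Let $P$ be the kernel with move density $k$. It is reversible for $\hat\pi$, and we let $G$ be its operator from Lemma 2.2.

The kernel $P$ accepts short moves slightly less often than MH for $b$. This leaves room to change their acceptance probability in either direction, and so to change the time spent at the current point. The next lemma finds the change that adds a prescribed density $w$ to the occupation measure.

**Lemma 3.1.** *There are measurable functions $t_0(x)$ and $t(x,y)$, determined by $b,q,\rho$ and bounded by $C\rho\sqrt j$, such that the operator*
$$Tw(x)=t_0(x)w(x)+\int t(x,y)w(y)\,dy$$
*satisfies, for all bounded $w$ and $f$,*
$$\int(Tw)(LGf)=\int w\,(f-\hat\pi f). \tag{3.3}$$

*Proof.* The operator $L$ is self-adjoint on $L^2$, and
$$\int gLg=\frac12\iint\chi(x,y)(g(x)-g(y))^2 .$$
Join $x$ to $y$ by the points $z_i=x+i\rho(y-x)$, $0\le i\le1/\rho$. Then
$$(g(x)-g(y))^2\le\rho^{-1}\sum_{i<1/\rho}(g(z_i)-g(z_{i+1}))^2 .$$
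Each map $(x,y)\mapsto(z_i,z_{i+1})$ has Jacobian $\rho^d$ and takes values in $\{\chi=1\}$. Integrating gives
$$\Big\|g-\int g\Big\|_2^2\le\rho^{-d-2}\int gLg .$$
So $L$ has a self-adjoint inverse $L^{-1}$ on functions of mean zero, of norm at most $\rho^{-d-2}$. Extend it by zero on constants.

Let $\chi_0(x)=\int\chi(x,y)\,dy\ge\rho^d$. For bounded $\phi$, take the version of $L^{-1}\phi$ that satisfies, at every $x$,
$$\chi_0(x)L^{-1}\phi(x)=\phi(x)-\int\phi+\int\chi(x,y)L^{-1}\phi(y)\,dy .$$
This gives $\|L^{-1}\phi\|_\infty\le3\rho^{-2d-2}\|\phi\|_\infty$. By self-adjointness it also gives
$$L^{-1}\phi(x)=\frac{\phi(x)}{\chi_0(x)}+\int\frac{[L^{-1}\chi(x,\cdot)](y)-1}{\chi_0(x)}\,\phi(y)\,dy,$$
where the kernel is bounded by $4\rho^{-3d-2}$.

The Lebesgue adjoint of $I-P$ is
$$(I-P)^*w(x)=w(x)\int k(x,y)\,dy-\int k(y,x)w(y)\,dy .$$
Hence $T=L^{-1}(I-P)^*$ has the stated form, with bound $C\rho^{-3d-2}\le C\rho\sqrt j$. Since $(I-P)^*w$ has mean zero, the left side of (3.3) equals $\int w\,(I-P)Gf$, which is the right side. ∎

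A bar denotes truncation to $[-\tau,\tau]$. Linear operations act on $\Phi$ coordinatewise.

**Algorithm 1 (Balanced approximation, block $j$).** Set $D_M=0$ and $c_M=0$. For $M<n<2M$, compute the following.

1. *Feedback:* $u_n(x)=-\epsilon\langle D_{n-1},T\Phi(x)\rangle$.
2. *Correction:* $v_n=\hat Z^{-1}\big[t_0(X_n)e(X_n)+t(X_n,X_{n-1})W_{n-1}e(X_{n-1})\big]$.
3. *Control:* $c_n=W_n(\bar u_n(X_n)+\bar v_n)$.
4. *Memory:* $D_n=(I-\epsilon\Sigma)D_{n-1}+\xi_n(\Phi)$, where
$$\xi_n(f)=V_n(f)-\mathbf E_{n-1}V_n(f),\qquad V_n(f)=Gf(X_n)+W_n\bar u_n(X_n)\,LGf(X_n). \tag{3.4}$$

For $M\le n<2M$, let $a_n=p$ at the visited points, and elsewhere let
$$a_n(y)=p(X_n)\times\begin{cases}b(y)/b(X_n),&|y-X_n|_\infty>\rho,\\ \big(k(X_n,y)-c_n\big)/q(y,X_n),&|y-X_n|_\infty\le\rho.\end{cases} \tag{3.5}$$

By (2.2) and (2.3), the conditional expectation in (3.4) involves only known functions. Thus $p$ is needed only at visited points.

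We claim that, apart from the finitely many visited $y$,
$$k_n(y)=k(X_n,y)-c_n\chi(X_n,y),\qquad \Big(1-\frac\rho2\Big)k^b(X_n,y)\le k_n(y)\le k^b(X_n,y). \tag{3.6}$$
Since $k^b\ge\gamma$, both statements and the positivity of $a_n$ follow from (3.5) whenever $|c_n|\le\rho\gamma/4$. This holds for $n=M$. If it holds for $n-1$, then $W_n\le2/\gamma$, so $|c_n|\le4\tau/\gamma=\rho\gamma/4$. This proves the claim.

Consequently $\beta\le k_n\le q_+$ at all times, with $\beta=q_-p_-/(8p_+)$. Within the block,
$$\mathbf E_ng(X_{n+1})=Pg(X_n)+c_nLg(X_n). \tag{3.7}$$

### 3.2 Example: Piecewise Polynomials

Here constants may also depend on $d,s,B$.

**The pilot.** Divide $\mathcal H$ into $l^d$ equal cubes, with $l=\lceil(M/j^2)^{1/d}\rceil$. Divide each cube into $\kappa^d$ equal subcubes. By equivalence of norms, we can choose $\kappa=\kappa(d)$ so that every polynomial of degree at most $d$ oscillates on each subcube by at most half its supremum norm on the cube.

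If every subcube has been visited by time $M$, take the first visited point in each. On each cube, fit a polynomial of degree at most $d$ to the values of $p$ at these points by least squares. Otherwise use the constant $p(X_0)$. Obtain $b$ by truncating the result to
$$\Big[\tfrac12\min_{i\le M}p(X_i),\ 2\max_{i\le M}p(X_i)\Big].$$

**Lemma 3.2.** *Let $0<s\le d/2$. For all large $j$, uniformly in $p\in\mathcal P_s$,*
$$\mathrm{Prob}\big(\|b-p\|_\infty>CjM^{-s/d}\big)\le M^{-2}.$$

*Proof.* Since $k_n\ge\beta$, some subcube is missed with probability at most
$$(\kappa l)^d\big(1-\beta(\kappa l)^{-d}\big)^M\le CMe^{-cj^2}.$$
Suppose that none is missed. On each cube, $p$ is within $Cl^{-s}$ of a Taylor polynomial. The fitted polynomial differs from it by at most $C\kappa^{d/2}l^{-s}$ at the nodes, and hence by at most twice that on the cube. For large $j$, the truncation interval contains the range of $p$, so truncation cannot increase the error. Finally, $l^{-s}\le jM^{-s/d}$. ∎

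**The features.** Dyadic intervals are taken half-open. Let $\Psi$ have the following coordinates:

- $(j+1)^{-1/2}\mathbf 1_Q(x)\,(2^i(x-x_Q))^\alpha$, for each dyadic cube $Q$ with side $2^{-i}\ge2^{-j}$ and lower corner $x_Q$, and each multi-index $|\alpha|\le d$;
- $(j+1)^{-d/2}\mathbf 1_R(x)$, for each product $R$ of dyadic intervals of length at least $2^{-j}$.

Then $|\Psi|^2\le\binom{2d}{d}+1\le4^d$. We take $\Phi=2^{-d-1}(\Psi-\int\Psi)$.

## 4 Proof of Convergence

### 4.1 The Martingale Method

Fix a block.

**Definition 4.1.** A random variable $Y$ has *scale* $\sigma$ if $\mathrm{Prob}(|Y|>x\sigma\mid\mathcal F_M)\le4e^{-x/3}$ for all $x\ge0$.

If $Y_1,\dots,Y_m$ have deterministic scale $\sigma$, a union bound gives
$$\big\|\max_i|Y_i|\big\|_{\rm rms}\le C\sigma\log(2m). \tag{4.1}$$

**Lemma 4.2 (John–Nirenberg).** *Let $(d_i)_{i>M}$ be finitely many martingale differences. Suppose that $|d_i|\le\sigma$ and $\mathbf E_n\sum_{i>n}d_i^2\le\sigma^2$ for all $n\ge M$, where $\sigma$ is $\mathcal F_M$-measurable. Then $\sum_id_i$ has scale $\sigma$.*

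*Proof.* Stop each time the sum has moved by at least $2\sigma$ since the previous stop. By Kolmogorov's inequality, each further stop has conditional probability at most $1/4$. Each such move has size at most $3\sigma$. So the sum exceeds $3m\sigma$ in absolute value with conditional probability at most $4^{-m}$. ∎

**Lemma 4.3.** *Let $f_i$, $M<i<2M$, be bounded $\mathcal F_M$-measurable functions. Then $\sum_i\xi_i(f_i)$ has scale*
$$C\Big(\max_i\|f_i\|_\infty+\Big(\sum_i\|f_i\|_2^2\Big)^{1/2}\Big).$$

*Proof.* For $\phi\ge0$, (2.2) gives $\mathbf E_n\phi(X_{n+1})\le(1-\beta)\phi(X_n)+q_+\int\phi$. Iterating,
$$\mathbf E_n\phi(X_i)\le(1-\beta)^{i-n}\|\phi\|_\infty+\frac{q_+}\beta\int\phi\qquad(i>n).$$
The operators $G$ and $L$ are bounded in both norms, and $|W_i\bar u_i|\le1$. Hence $|\xi_i(f_i)|\le C\|f_i\|_\infty$. Taking $\phi=(Gf_i)^2+(LGf_i)^2$ gives
$$\mathbf E_n\xi_i(f_i)^2\le C(1-\beta)^{i-n}\|f_i\|_\infty^2+C\|f_i\|_2^2 .$$
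Now apply Lemma 4.2. ∎

Write $f_\theta=\langle\theta,\Phi\rangle$, and define the operator
$$Af=f-\epsilon\Big\langle\int f\Phi,\ \Phi\Big\rangle.$$
It is self-adjoint on $L^2$, with $0\le A\le I$, $A1=1$ and $Af_\theta=f_{(I-\epsilon\Sigma)\theta}$.

**Lemma 4.4.** *For every $\theta$, every bounded $f$ and every $m\ge0$,*
$$\|A^mf_\theta\|_\infty\le|\theta|,\qquad \sum_{i\ge0}\|A^if_\theta\|_2^2\le\frac{|\theta|^2}\epsilon,\qquad \|A^mf\|_\infty\le\|f\|_\infty+\sqrt m\,\|f\|_2 .$$

*Proof.* The first bound follows from $0\le\Sigma\le I$. The second follows by diagonalising $\Sigma$, since $\sum_i\lambda(1-\epsilon\lambda)^{2i}\le1/\epsilon$ for $0\le\lambda\le1$.

For the third, let $\phi=\sum_{i<m}A^if$ and $\theta=\epsilon\int\phi\Phi$. Then $f-A^mf=f_\theta$, and
$$|\theta|^2=\epsilon\int\phi\,(f-A^mf)\le m\|f\|_2^2 .$$
This proves the lemma. ∎

### 4.2 The Proof

The correction and the feedback have separate tasks. The correction estimates $Te/Z$. It uses the exact value of $e$ at the current point, and a single importance sample for the integral part of $T$. This removes the bias of the pilot, at the price of a martingale whose increments are proportional to the model error. The feedback replaces the usual noise $\sum_i\xi_i(f)$ by a sum in which older terms are damped by powers of $A$.

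We measure how well the features represent $f$ by
$$\mathcal A_j(f)=\min_\theta\Big\{j^2|\theta|+\sqrt M\,\Big\|f-\int f-f_\theta\Big\|_2\Big\}.$$

**Theorem 4.5.** *There are $c,C>0$, depending only on $p_\pm$ and $q_\pm$, with the following property. Suppose that*
$$\delta\le c/\sqrt j\qquad\text{and}\qquad\mathrm{Prob}(\|b-p\|_\infty>\delta)\le M^{-2}.$$
*Let $\mathcal C$ be a finite family of measurable functions bounded by $1$. Then, for $M<N\le2M$,*
$$\Big\|\max_{f\in\mathcal C}\Big|\sum_{n=M}^{N-1}\big(f(X_n)-\pi f\big)\Big|\Big\|_{\rm rms}\le C\log(2|\mathcal C|)\Big(1+\delta\sqrt{jM}+\max_{f\in\mathcal C}\mathcal A_j(f)\Big).$$

*Proof.* Let $g=Gf$. For $M<n<N$, (3.7) gives
$$f(X_n)-\hat\pi f=g(X_n)+c_nLg(X_n)-\mathbf E_ng(X_{n+1}).$$
By (2.3) and (3.4), the right side equals
$$\xi_n(f)+\int\bar u_nLg+W_n\bar v_nLg(X_n)+\mathbf E_{n-1}g(X_n)-\mathbf E_ng(X_{n+1}).$$
The last two terms telescope. The sum in the theorem is therefore $\mathrm I+\mathrm{II}+\mathrm{III}+O(1)$, where, summing over $M<n<N$,
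$$\mathrm I=\sum_n\Big(\xi_n(f)+\int u_nLg\Big),\qquad \mathrm{II}=\sum_n\int(\bar u_n-u_n)Lg,$$
$$\mathrm{III}=\sum_n\big(W_n\bar v_nLg(X_n)-(\pi f-\hat\pi f)\big).$$

**Claim 1.** *The term $\mathrm I$ has scale $C(1+\mathcal A_j(f))$.*

The map $f\mapsto\xi_i(f)$ is linear, so the recursion for $D_n$ gives
$$\langle D_{n-1},\theta\rangle=\sum_{M<i<n}\xi_i(A^{n-1-i}f_\theta). \tag{4.2}$$
By (3.3) and $\int\Phi=0$,
$$\int u_nLg=-\epsilon\Big\langle D_{n-1},\int f\Phi\Big\rangle=-\sum_{M<i<n}\xi_i\big(A^{n-1-i}(I-A)f\big).$$
Summing over $n$ and telescoping the powers of $A$ yields the exact identity
$$\mathrm I=\sum_{M<i<N}\xi_i(A^{N-1-i}f).$$

Write $f=\int f+f_\theta+f'$, with $\theta$ attaining $\mathcal A_j(f)$. The constant contributes nothing, because $A1=1$ and $G1=0$. We have $\|f'\|_\infty\le2+|\theta|$ and $\|A^mf'\|_2\le\|f'\|_2$. Lemmas 4.3 and 4.4 now give the scale
$$C\big(1+\epsilon^{-1/2}|\theta|+\sqrt M\|f'\|_2\big),$$
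which proves the claim.

**Claim 2.** *The maximum of $|\mathrm{II}|$ over $\mathcal C$ has rms norm at most $C$.*

Fix $x$ and apply (4.2) with $\theta=T\Phi(x)$, which has length at most $C\rho\sqrt j$. By Lemmas 4.3 and 4.4, $u_n(x)$ has scale
$$C\sqrt\epsilon\,\rho\sqrt j=C\rho j^{-3/2}.$$
Since $\tau\ge c\rho$, integrating the tail gives $\|u_n(x)-\bar u_n(x)\|_{\rm rms}\le Ce^{-cj^{3/2}}$.

For every $f\in\mathcal C$, we have $|\mathrm{II}|\le C\sum_n\int|u_n-\bar u_n|$. By Minkowski's inequality, the right side has rms norm at most $C2^je^{-cj^{3/2}}\le C$.

**Claim 3.** *The maximum of $|\mathrm{III}|$ over $\mathcal C$ has rms norm at most $C\log(2|\mathcal C|)(1+\delta\sqrt{jM})$.*

Always $|\mathrm{III}|\le CM$, so the event $\{\|e\|_\infty>\delta\}$ contributes at most $C$. We work on its complement, which belongs to $\mathcal F_M$. There $|v_n|\le C\rho\sqrt j\,\delta\le\tau$, provided the constant $c$ in the theorem is small. Thus $\bar v_n=v_n$.

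Put $Y_n=W_nv_nLg(X_n)$, so that $|Y_n|\le C\delta\sqrt j$. By (2.3),
$$\hat Z\,\mathbf E_{n-1}Y_n=\int t_0\,e\,Lg+W_{n-1}e(X_{n-1})\int t(x,X_{n-1})Lg(x)\,dx .$$
For $n\ge M+2$, a second use of (2.3), followed by (3.3), gives
$$\hat Z\,\mathbf E_{n-2}Y_n=\int(Te)Lg=\int e\,(f-\hat\pi f)=Z(\pi f-\hat\pi f). \tag{4.3}$$

Over these $n$, both $\sum(Y_n-\mathbf E_{n-1}Y_n)$ and $\sum(\mathbf E_{n-1}Y_n-\mathbf E_{n-2}Y_n)$ are martingales. By Lemma 4.2 they have scale $C\delta\sqrt{jM}$, so (4.1) applies. The term $n=M+1$ is bounded by $C$.

By (4.3), $|\pi f-\hat\pi f|\le C\delta$, so the rest of $\mathrm{III}$ is bounded by $CM\delta|\hat Z-Z|$. We may assume $\delta\le p_-$. Then $\frac12\int b\le Z$, and hence
$$|\hat Z-Z|\le\Big|\frac1M\sum_{i=1}^M\big(W_ip(X_i)-Z\big)\Big| .$$
The summands are bounded martingale differences by (2.3), so the right side has rms norm at most $C/\sqrt M$. This proves the claim.

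The theorem follows from the three claims and (4.1). ∎

It remains to verify that the method meets the requirements of MTMC.

**Proposition 4.6.** *If $\|b_j-p\|_\infty\to0$ almost surely, then the balanced approximation is admissible, and the law of $X_n$ converges to $\pi$ in total variation.*

*Proof.* Write $x=X_n$, and let $y$ be unvisited. If $|y-x|_\infty>\rho$, then
$$\frac{a_n(y)}{p(y)}=\frac{p(x)}{b(x)}\,\frac{b(y)}{p(y)} .$$
Otherwise,
$$\frac{a_n(y)}{p(y)}=\frac{p(x)}{p(y)}\,\frac{k_n(y)}{k^b(x,y)}\,\min\Big\{\frac{q(x,y)}{q(y,x)},\frac{b(y)}{b(x)}\Big\}.$$
Every factor tends to $1$ uniformly, by (3.6), uniform continuity and $\rho\to0$. This proves admissibility.

Since $k^p\ge\beta$, comparison with one exact MH step gives
$$\|\mathcal L(X_{n+1})-\pi\|_{\rm TV}\le(1-\beta)\|\mathcal L(X_n)-\pi\|_{\rm TV}+\mathbf E\int|k_n-k^p(X_n,\cdot)| .$$
The last term tends to zero by bounded convergence. ∎

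## 5 Rate of Convergence

In this section, constants depend only on $d,s,B$ and $q$.

### 5.1 The Balanced Approximation and the Optimal Rate

The star discrepancy of the sample is
$$\mathrm{Disc}_N=\sup_{z\in\mathcal H}\big|\pi_N\mathbf 1_{[0,z)}-\pi\mathbf 1_{[0,z)}\big| .$$

**Theorem 5.1.** *Run MTMC with the method of Section 3.2. For every $s>0$ and every $p\in\mathcal P_s$, the method is admissible. For every starting point and every $N\ge2$,*
$$\sup_{\|f\|_{C^s}\le1}\|\pi_Nf-\pi f\|_{\rm rms}\le C(\log N)^4\,N^{-\min(1,\,1/2+s/d)},$$
$$\|\mathrm{Disc}_N\|_{\rm rms}\le C(\log N)^{d+4}\,N^{-\min(1,\,1/2+s/d)} .$$

*Proof.* By the inclusions between Hölder spaces, we may assume $s\le d/2$. Admissibility follows from Lemma 3.2, the Borel–Cantelli lemma and Proposition 4.6. For large $j$, Theorem 4.5 applies with $\delta=CjM^{-s/d}$. The earlier blocks contribute $O(1)$ to the sums.

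Let $\|f\|_{C^s}\le1$, and let $f_i$ be its piecewise Taylor polynomial on the dyadic cubes of side $2^{-i}$. Then $|f-f_i|\le C2^{-is}$ on $[0,1)^d$. Put $f_{-1}=0$. On each of these cubes, the coefficients of $f_i-f_{i-1}$ in the rescaled monomials are $O(2^{-is})$.

With $m=\lfloor j/d\rfloor$, it follows that $f_m-\int f_m=f_\theta$ for some $\theta$ with
$$|\theta|^2\le Cj\sum_{i\le m}2^{i(d-2s)}\le Cj^2M^{1-2s/d}.$$
Since $\|f-f_m\|_2\le CM^{-s/d}$, we obtain $\mathcal A_j(f)\le Cj^3M^{1/2-s/d}$. Summing Theorem 4.5 over at most $\log_2N$ blocks proves the first bound.

For the second, let $\mathcal C$ consist of the indicators of the boxes $[0,z)$ with $z$ on the grid of mesh $1/M$. Each box is a disjoint union of at most $j^d$ products of dyadic intervals. So it is represented with $|\theta|\le Cj^d$, and $\mathcal A_j\le Cj^{d+2}$ on $\mathcal C$. Also $\log(2|\mathcal C|)\le Cj$.

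Any box $[0,z)$ lies between two grid boxes whose $\pi$-measures differ by at most $C/M$. Passing to all boxes therefore adds at most $C$ to the block error. Summing over the blocks finishes the proof. ∎

The next theorem shows that the exponent cannot be improved. Part (a) is Bakhvalov's argument [5], applied to densities.

**Theorem 5.2.**

*(a) Let $f(x)=x_1$, or let $f$ be the indicator of $[0,\frac12)\times[0,1)^{d-1}$. Every randomised estimator of $\pi f$ that uses at most $N$ adaptively chosen evaluations has rms error at least $cN^{-1/2-s/d}$ for some $p\in\mathcal P_s$.*

*(b) Let $p\equiv1$. For every random sequence of points and every $N\ge1$, the worst rms error of the sample average over $\|f\|_{C^s}\le1$ is at least $c/N$ at time $N$ or at time $N+1$. Moreover, $\mathrm{Disc}_N\ge1/(2N)$.*

*Proof.* (a) Let $l$ be the least even integer with $l^d\ge4N$. Divide $\mathcal H$ into cubes of side $1/l$. Fix a nonzero smooth function $\varphi\ge0$ supported inside the unit cube. Let $\varphi_i$ be its copies, with rescaled argument, on the cubes in $\{x_1\le1/2\}$. Let $\varphi_i'$ be their translates by $1/2$ in the first coordinate. With independent uniform signs $\omega_i$, put
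$$p=1+cl^{-s}\sum_i\omega_i(\varphi_i-\varphi_i').$$
For small $c$, we have $p\in\mathcal P_s$ and $Z=1$. Moreover, $\pi f=\int f+\lambda\sum_i\omega_i$ with $|\lambda|\ge c'l^{-s-d}$.

There are at least $2N$ signs. Even if each evaluation reveals the sign attached to its cube, at least $N$ signs remain conditionally independent and uniform. The mean square error, averaged over the signs, is therefore at least $N\lambda^2$.

(b) The functions $x_1-\frac12$ and $x_1^2-\frac13$ have mean zero and no common zero. The first statement follows by applying $f(X_N)=(N+1)\pi_{N+1}f-N\pi_Nf$ to both. The second holds because $\pi_N$ has atoms of mass at least $1/N$, while $\pi$ has a continuous distribution function. ∎

### 5.2 Nearest Neighbour Approximation

For a finite set $S\subset\mathcal H$, let $y_S$ be the point of $S$ nearest to $y$, with ties broken lexicographically. Let $h(S)=\sup_y|y-y_S|$. The example in [1] is
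$$a_n(y)=p(y_{S_n}),\qquad S_n=\{X_0,\dots,X_n\}.$$
Its model error is of order $N^{-s/d}$, up to logarithms. We show that this error cancels to first order, and that its square can remain.

**Theorem 5.3.** *Let $0<s\le1$, and let $q$ be symmetric and Lipschitz. Use the nearest neighbour approximation.*

*(a) For $p\in\mathcal P_s$, $\|f\|_{C^s}\le1$ and $N\ge3$,*
$$\|\pi_Nf-\pi f\|_{\rm rms}\le C\big(N^{-1/2}+(\log N)^4N^{-2s/d}\big).$$

*(b) If also $d<4s$, then $\sqrt N(\pi_Nf-\pi f)$ has the same normal limit as under exact MH.*

*(c) For $q\equiv1$ and every large $N$, there are such $p$ and $f$ with rms error at least $cN^{-\min(1/2,\,2s/d)}$.*

*Proof of (a) and (b).* Put $\ell=\log N$, $h_n=h(S_n)$ and $\alpha_x(y)=\min\{1,p(y)/p(x)\}$. Then
$$k^p(x,y)=q(x,y)\alpha_x(y),\qquad k_n\ge\beta,\qquad \|k_n-k^p(X_n,\cdot)\|_\infty\le Ch_n^s .$$
A union bound over a grid gives $\mathrm{Prob}(h_n>r)\le Cr^{-d}e^{-cnr^d}$. Hence, for each $a>0$,
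$$\|h_n^a\|_{\rm rms}\le C_a\big(\ell/(n+1)\big)^{a/d}\qquad(n\le N). \tag{5.1}$$

Let $P_\star$ be the exact MH kernel, let $G_\star$ be its operator from Lemma 2.2, and put $g=G_\star f$. The identity
$$g(x)\int k^p(x,y)\,dy=f(x)-\pi f+\int k^p(x,y)g(y)\,dy$$
shows that $\|g\|_{C^s}\le C$. Define
$$H_x(y,z)=\big(\alpha_x(z)-\alpha_x(y)\big)\,q(x,y)\big(g(y)-g(x)\big),\qquad J_x(S)=\int H_x(y,y_S)\,dy .$$
Let $H$ and $J$ be their averages over $x\sim\pi$. By (2.2),
$$\sum_{n<N}\big(f(X_n)-\pi f\big)=\mathcal M_N+\sum_{n<N}J_{X_n}(S_n)+O(1), \tag{5.2}$$
where $\mathcal M_N=\sum_{n<N}\big(g(X_{n+1})-\mathbf E_ng(X_{n+1})\big)$.

Adding a point $w$ to $S$ changes $y_S$ only if $|y-w|\le h(S)$. Therefore
$$|J_x(S)|\le Ch(S)^s,\qquad |J_x(S\cup w)-J_x(S)|\le Ch(S)^{s+d}. \tag{5.3}$$
For the same reason, the increment caused by $w$ is unchanged if we first add a point farther than $2h(S)$ from $w$.

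We compare the visited points with independent points. Let $\nu(w)=\int\pi(x)k^p(x,w)\,dx$. Then $\nu\ge\beta$, $\int\nu\le1$ and $\|\nu\|_{C^s}\le C$. Let $\Xi_i$ be the set produced by $i$ independent trials, each yielding a point with density $\nu$, or nothing with probability $1-\int\nu$. With the conventions $J(\emptyset)=0$ and $h(\emptyset)=\sqrt d$, (5.1) also holds for $h(\Xi_i)$.

**Claim 1.** *For $i\ge1$, $|\mathbf EJ(\Xi_i)|\le Ci^{-2s/d}$.*

Write $r=|y-z|$. The point of $\Xi_i$ nearest to $y$ has density
$$\mu(y,z)=i\,\nu(z)\big(1-\nu(\mathrm{Ball}(y,r))\big)^{i-1}\le Cie^{-cir^d}.$$
Symmetrising,
$$2\,\mathbf EJ(\Xi_i)=\iint\mu(y,z)\big(H(y,z)+H(z,y)\big)+\iint\big(\mu(z,y)-\mu(y,z)\big)H(z,y).$$
We have $|H(y,z)|\le Cr^s$. Also $|H(y,z)+H(z,y)|\le Cr^{2s}$, because for each $x$ the corresponding sum is a product of two increments of $C^s$ functions.

If $y$ is farther than $2r$ from the boundary, the balls of radius $r$ about $y$ and $z$ lie inside $\mathcal H$. Their $\nu$-masses then differ by at most $Cr^{d+s}$, so
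$$|\mu(z,y)-\mu(y,z)|\le Cr^s\,i(1+ir^d)e^{-cir^d}.$$
For fixed $z-y$, the remaining points $y$ have volume at most $Cr\le C'r^s$. Altogether,
$$|\mathbf EJ(\Xi_i)|\le C\int_{\mathbb R^d}|v|^{2s}\,i(1+i|v|^d)e^{-ci|v|^d}\,dv=C'i^{-2s/d}.$$

**Claim 2.** *Let $\Theta=\sum_{n<N}(\ell/(n+1))^{2s/d}$. Then $\big\|\sum_{n<N}J_{X_n}(S_n)\big\|_{\rm rms}\le C\ell^2\Theta$.*

Define the deterministic functions $F_m(S)=\sum_{i<m}\mathbf EJ(S\cup\Xi_i)$, and put
$$\Delta_n(w)=F_{N-n-1}(S_n\cup w)-F_{N-n-1}(S_n).$$
By (5.3) and (5.1),
$$\|\Delta_n\|_\infty\le Ch_n^s\sum_{i<N}\mathbf Eh(\Xi_i)^d\le C\ell^2h_n^s .$$
Conditioning on the first trial gives
$$F_{N-n}(S_n)=J(S_n)+F_{N-n-1}(S_n)+\int\nu\Delta_n .$$
Also $F_{N-n-1}(S_{n+1})=F_{N-n-1}(S_n)+\Delta_n(X_{n+1})$. Put
$$\psi_n(x)=J_x(S_n)+\int k^p(x,w)\Delta_n(w)\,dw .$$
Telescoping over $n<N$, we obtain
$$\begin{aligned}\sum_nJ_{X_n}(S_n)=F_N(S_0)&+\sum_n\Big(\Delta_n(X_{n+1})-\int k_n\Delta_n\Big)\\&+\sum_n\int\big(k_n-k^p(X_n,\cdot)\big)\Delta_n+\sum_n\big(\psi_n(X_n)-\pi\psi_n\big).\end{aligned}$$

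We bound the four terms in turn, using (5.1), $\Theta\ge1$ and $h^{s+d}\le Ch^{2s}$. The first is at most $C\Theta$ in absolute value, by Claim 1 and (5.3). The second is a martingale, since $\Delta_n(X_n)=0$, and has rms norm at most $C\ell^2\sqrt\Theta$. The third is bounded by $C\ell^2\sum_nh_n^{2s}$.

For the fourth, consider the passage from $\Delta_n$ to $\Delta_{n+1}$. Dropping one summand of $F$ changes $\Delta_n$ by at most $Ch_n^{s+d}$. Adding the point $X_{n+1}$ changes it only within distance $2h_n$ of that point. Hence
$$\|\psi_n\|_\infty\le C\ell^2h_n^s,\qquad\|\psi_{n+1}-\psi_n\|_\infty\le C\ell^2h_n^{s+d}.$$
The same bounds hold for $g_n=G_\star\psi_n$, and
$$\psi_n(X_n)-\pi\psi_n=\big[g_n(X_n)-g_n(X_{n+1})\big]+\big[g_n(X_{n+1})-\mathbf E_ng_n(X_{n+1})\big]+O(\ell^2h_n^{2s}).$$
By summation by parts, the first brackets sum to $O(\ell^2(1+\sum_nh_n^{s+d}))$. The second brackets form a martingale of rms norm at most $C\ell^2\sqrt\Theta$. This proves the claim.

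Now $\ell^2\Theta\le C\ell^4(1+N^{1-2s/d})$ and $\|\mathcal M_N\|_{\rm rms}\le C\sqrt N$. So (5.2) gives (a).

If $d<4s$, then $\ell^2\Theta=o(\sqrt N)$, and only $\mathcal M_N$ matters for (b). The identity (5.2) and the first bound in (5.3) hold for every bounded test function, so the weak law of large numbers holds for all such functions. The conditional variances of the increments of $\mathcal M_N$ are
$$\big(P_\star g^2-(P_\star g)^2\big)(X_n)+O(h_n^s).$$
Their average therefore tends in probability to $\pi(g^2-(P_\star g)^2)$, the asymptotic variance of MH. A martingale with bounded increments whose averaged conditional variances converge in probability to a constant is, after division by $\sqrt N$, asymptotically normal with that variance [15, Corollary 3.1]. This proves (b). ∎

*Proof of (c).* For $p\equiv1$, the points $X_1,X_2,\dots$ are independent and uniform, which gives the bound $cN^{-1/2}$.

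For the other bound, fix a smooth $\varphi$ supported inside the unit cube, with $|\varphi|\le1$, $\int\varphi=0$ and $V=\int\varphi^2>0$. Divide $\mathcal H$ into $l^d$ equal cubes, where $l=\lceil(KN)^{1/d}\rceil$ and $K$ is a large constant. Let $\phi$ be the sum of the rescaled copies of $\varphi$ on these cubes, with independent uniform signs. Put
$$\eta=cl^{-s},\qquad p=1+\eta\phi,\qquad f=\eta\phi .$$
For small $c$, we have $\eta\le1/2$, $p\in\mathcal P_s$ and $\|f\|_{C^s}\le1$. Also $\pi\phi=\eta V$. Expectations below include the signs.

Let $Y_1,Y_2,\dots$ be the candidates and put $Y_0=X_0$. Let $Y'$ be the point of $S_n$ nearest to $Y_{n+1}$. The candidate $Y_{n+1}$ is rejected with probability
$$\eta\,(\phi(X_n)-\phi(Y'))_+/p(X_n)\le4\eta .$$
Since $\mathbf E\phi(Y_{n+1})=0$,
$$\mathbf E\phi(X_{n+1})=\eta\,\mathbf E\big[(\phi(X_n)-\phi(Y'))_+\,(\phi(X_n)-\phi(Y_{n+1}))\big]+O(\eta^2).$$

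Let $1\le n<N$, and let $Y_I$ be the nearest of $Y_0,\dots,Y_n$ to $Y_{n+1}$. A candidate is certainly accepted if its uniform acceptance variable is below $1-4\eta$, and $I$ is independent of these variables. So $X_n=Y_n$ and $Y'=Y_I$, except with probability at most $8\eta$. We make this substitution at a further cost $O(\eta^2)$.

The points $Y_n,Y_I,Y_{n+1}$ are independent of the signs. Each of $Y_n$ and $Y_{n+1}$ shares a cube with an earlier $Y_i$ with probability at most $1/K$, and $\mathrm{Prob}(I=n)\le1/n$. Outside these events the three points lie in different cubes. Given the points, the three values $\zeta,\zeta',\zeta''$ of $\phi$ are then independent and symmetric. Writing $x_+=(x+|x|)/2$ and reversing all signs shows that the conditional mean of $(\zeta-\zeta')_+(\zeta-\zeta'')$ is $\zeta^2/2$. Hence
$$\mathbf E\phi(X_{n+1})=\eta\big(V/2+O(\eta+1/K+1/n)\big).$$

Since $\mathbf E\phi(X_0)=\mathbf E\phi(X_1)=0$, we conclude that
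$$\mathbf E(\pi_Nf-\pi f)=-\eta^2\Big(\frac V2+O\Big(\eta+\frac1K+\frac{\log N}N\Big)\Big).$$
For large $K$ and $N$, some choice of signs therefore has error at least $\eta^2V/4\ge cN^{-2s/d}$. ∎

## 6 Discussion

The choice of approximation changes the exponent of convergence. For Lipschitz targets, nearest neighbours reproduce the central limit theorem of MH when $d\le3$, and can be polynomially slower than MH when $d\ge5$. The balanced approximation is polynomially faster than MH in every dimension, and one method has the optimal exponent for all Hölder classes. For $s\le d/2$, evaluating $p$ only at the samples costs at most logarithmic factors against any algorithm. For $s>d/2$, the limit $1/N$ comes from equal weighting, and weighted quadrature can go beyond it.

Our measure of cost is the number of evaluations of $p$. The method also needs integrals of known functions and solutions of known linear equations, and we have treated these as exact. The bounds concern positive densities on a compact cube, and their constants may be large. The radius $\rho$ shrinks very slowly, and it needs to shrink only for Proposition 4.6.

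An efficient implementation and unbounded state spaces remain open. So does the limit law for nearest neighbours at $d=4s$.

## References

[1] H. Ying, K. Mao and K. Mosegaard. Moving Target Monte Carlo. arXiv:2003.04873, 2020.

[2] J. A. Christen and C. Fox. Markov chain Monte Carlo using an approximation. *J. Comput. Graph. Statist.* 14, 2005.

[3] P. R. Conrad, Y. M. Marzouk, N. S. Pillai and A. Smith. Accelerating asymptotically exact MCMC for computationally intensive models via local approximations. *J. Amer. Statist. Assoc.* 111, 2016.

[4] A. D. Davis, Y. Marzouk, A. Smith and N. Pillai. Rate-optimal refinement strategies for local approximation MCMC. *Stat. Comput.* 32, 2022.

[5] N. S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation, *J. Complexity* 31, 2015.

[6] V. Doshi, J. Hu and D. Y. Eun. Self-repellent random walks on general graphs: achieving minimal sampling variance via nonlinear Markov chains. arXiv:2305.05097, 2023.

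[7] J. Hu, Y.-T. Ma and D. Y. Eun. Beyond self-repellent kernels: history-driven target towards efficient nonlinear MCMC on general graphs. arXiv:2505.18300, 2025.

[8] J. Hu, L. Chen, G. Kim, J. Choi, B. Han and D. Y. Eun. Score-repellent Monte Carlo: toward efficient non-Markovian sampler with constant memory in general state spaces. arXiv:2604.22948, 2026.

[9] Q. Ding and V. Anantharam. True self-avoiding walk for accelerating Markov-chain Monte Carlo integration. arXiv:2605.30532, 2026.

[10] R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich and A. Ramdas. The power of online thinning in reducing discrepancy. *Probab. Theory Related Fields* 174, 2019.

[11] R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

[12] E. Ezeunala, A. V. Jha and H. Jiang. Quasi-Monte Carlo beyond Hardy–Krause II: $(1+\varepsilon)n$ samples suffice. arXiv:2609.10921, 2026.

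[13] C. Andral, R. Douc, H. Marival and C. P. Robert. The importance Markov chain. *Stochastic Process. Appl.* 171, 2024.

[14] C. Andrieu and É. Moulines. On the ergodicity properties of some adaptive MCMC algorithms. *Ann. Appl. Probab.* 16, 2006.

[15] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
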